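\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ninv}{\mathord{\sim}}
\newcommand{\Gle}{\mathrm{G}^{\leq}_{n\sim}}
\newcommand{\Gn}{\mathrm{G}_{n\sim}}
\newcommand{\GV}[1]{\mathbf{GV}_{#1\sim}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\rl}{\mathsf{r}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\Luk}{\textrm{\L}}

\begin{document}

\title{Degree-preserving finite-valued G\"odel logics with an involution: the number of intermediate logics and the size of their presentations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Gle$ be the degree-preserving $n$-valued G\"odel logic with an involution. Coniglio, Esteva, Gispert and Godo showed that each logic between $\Gle$ and classical logic is defined by a family of products of linearly ordered matrices. We determine how far this description can be simplified as $n\to\infty$. The number $N(n)$ of finitary logics in this interval satisfies $\log_2N(n)\sim\frac{5}{16}\sqrt{n/\pi}\,3^{n/2}$ for even $n$, and $\log_2N(n)\sim\frac{5}{16\pi\sqrt2}\,3^n$ for odd $n$. The same holds if only the paraconsistent logics contained in the truth-preserving logic are counted. We also find asymptotically the number of rules, of matrices, and of factors per product that an intermediate logic needs in the worst case. Finite-valued {\L}ukasiewicz logics have far fewer intermediate logics, and we count them exactly for $p+1$ truth-values with $p$ prime.
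\end{abstract}

\section{Introduction}

A logic is paraconsistent when a formula and its negation need not entail everything. Fuzzy logics become a source of such systems once inference is required to preserve lower bounds of truth-values instead of full truth \cite{Bou,EEFGN}. The resulting degree-preserving logics are weak, and it is natural to ask in which ways they can be strengthened towards classical propositional logic CPL. For {\L}ukasiewicz logics this question was studied in \cite{CEG,CEGG19}.

In \cite{CEGG}, Coniglio, Esteva, Gispert and Godo take it up for the $n$-valued G\"odel logic with an involutive negation $\Gn$ (see \cite{EGHN}) and its degree-preserving companion $\Gle$. Among the logics between $\Gle$ and CPL, they find at most two that are ideal paraconsistent in the sense of \cite{AAZ}, and at most three that are saturated paraconsistent. For the whole interval they obtain a representation: each of its logics is given by a family of products of matrices over subalgebras of the $n$-element chain. They note that these products already proliferate for $n=5$, and they axiomatize some of the logics in that case, by a method that does not extend to $n>5$.

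Different families of products may define the same logic, so one could hope for a much shorter classification. In this paper we find the limits of any such improvement. The number $N(n)$ of finitary logics between $\Gle$ and CPL is doubly exponential, at a rate that depends on the parity of $n$ (Theorem~\ref{th-count}):
\[
\log_2N(n)\sim\frac{5}{16}\sqrt{\frac n\pi}\;3^{n/2}\quad(n\text{ even}),\qquad
\log_2N(n)\sim\frac{5}{16\pi\sqrt2}\;3^{n}\quad(n\text{ odd}).
\]
Individual logics can be hard to present as well. In the worst case, the number of rules to be added to $\Gle$ is asymptotic to $3^{n/2}/2$ for even $n$ and to $3^n/(4\sqrt{\pi n})$ for odd $n$. So is the number of matrices needed, even if infinite matrices are allowed. The number of factors per product can be lowered to $3n/8+O(1)$ and $3n/4+O(1)$ respectively, and no further (Theorem~\ref{th-size}).

The logical part of our argument rests on the representation in \cite{CEGG}, on diagram formulas in the tradition of Jankov \cite{Jankov}, and on the behaviour of rules in products of matrices \cite{CEG,Prenosil}. P\v{r}enosil \cite{Prenosil} gave a reduction of a similar kind, from extensions of Belnap--Dunn logic to finite graphs. In our case one arrives at a variant of Dedekind's problem of counting antichains, for which Kleitman \cite{Kleitman} found the logarithmic asymptotics in Boolean lattices. We use the container algorithm of Kleitman and Winston \cite{KW}, which has been applied to antichains in Boolean lattices and grids in \cite{BTW,NSS,FRT}; see also \cite{flux}. Our lattices are of neither type. The main work is to construct suitable weights on their covering pairs. These play the role of the flows in \cite{FRT}, and were suggested by Proctor's weights for the lattice of strict partitions \cite{Proctor}.

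Section~\ref{s-prel} collects the background. Section~\ref{s-rules} reduces the intermediate logics to the upsets of a finite ordered set, which is analyzed in Section~\ref{s-poset}. Section~\ref{s-lower} contains the lower bounds, and Section~\ref{s-upper} the matching upper bound for $N(n)$. Section~\ref{s-luk} deals with {\L}ukasiewicz logics, and we end with some conclusions.

\section{Preliminaries}\label{s-prel}

\subsection{The logics $\Gn$ and $\Gle$}

By a \emph{logic} we mean a finitary structural consequence relation. A \emph{rule} $\Gamma/\varphi$ has finitely many premises. It \emph{fails} in a matrix if some evaluation designates all of $\Gamma$ but not $\varphi$. A matrix is a \emph{model} of $L$ if no rule of $L$ fails in it. We write $[t]=\{1,\dots,t\}$, which is empty for $t\le0$.

The algebra $\GV{n}$ is the $n$-element chain with bounds $0,1$, the lattice operations, the constant $\bot=0$, the order-reversing involution $\ninv$, and the G\"odel implication ($a\to b$ is $1$ if $a\le b$, and $b$ otherwise). The term $\Delta a=\ninv a\to\bot$ has value $1$ if $a=1$, and $0$ otherwise. The embeddings between these chains are the strictly increasing maps preserving $0$ and $\ninv$. Up to isomorphism, the subalgebras of $\GV{n}$ are therefore the chains $\GV{k}$ with $2\le k\le n$, where $k$ must be even if $n$ is even.

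The logic $\Gn$ is defined by the matrix $\langle\GV{n},\{1\}\rangle$, and $\Gle$ by all the matrices $\langle\GV{n},F\rangle$ with $F$ an order filter. A logic $L$ is \emph{intermediate} if $\Gle\subseteq L\subseteq\mathrm{CPL}$, and $N(n)$ is the number of such logics. It is \emph{paraconsistent} if $p,\ninv p\nvdash_Lq$. This holds whenever $\mathsf J_4=\langle\GV{4},\{a:a>0\}\rangle$ is a model of $L$.

\subsection{Components and their products}

\begin{definition}
A \emph{component} is a matrix $x=\langle\mathbf A_x,F_x\rangle$, where $\mathbf A_x$ is a chain $\GV{k}$ embeddable in $\GV{n}$ and $F_x$ is an order filter with $1\in F_x$ and $0\notin F_x$. We put $\|x\|=k$, and denote by $P_n$ the set of components. We write $x\le y$ if some embedding $\iota:\mathbf A_x\to\mathbf A_y$ satisfies $F_x\subseteq\iota^{-1}(F_y)$, and $x\preceq y$ if some embedding satisfies $F_x=\iota^{-1}(F_y)$.
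\end{definition}

Both relations are partial orders. If $x\preceq y$ and $x\ne y$, then $\|x\|<\|y\|$. Upsets, downsets, antichains and minimal elements of $P_n$ always refer to $\le$, and $\up Y$ is the upset generated by $Y$. Let $\Sat(\Gamma)$ be the set of components in which $\Gamma$ is satisfiable, that is, designated by some evaluation. Evaluations can be composed with embeddings, and an evaluation in a product is a tuple of evaluations. Hence:
\begin{itemize}
\item[(F1)] $\Sat(\Gamma)$ is an upset.
\item[(F2)] If a rule fails in $x$ and $x\preceq y$, then it fails in $y$.
\item[(F3)] A rule fails in a product of matrices iff its premises are satisfiable in every factor and it fails in some factor.
\end{itemize}
By (F3), repeated factors are irrelevant. For nonempty $Y\subseteq P_n$, let $\Pi Y$ be the product of its members. It has the classical matrix as a submatrix, so every nonempty family of such products defines an intermediate logic. The converse is the representation of \cite[Section 4.1]{CEGG}, whose proof we recall.

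\begin{lemma}\label{l-rep}
Every intermediate logic $L$ is defined by its models of the form $\Pi Y$.
\end{lemma}

\begin{proof}
Let $\Gamma\nvdash_L\varphi$ with $\Gamma$ finite. Let $\mathbf B$ be the free algebra, on the variables of this rule, of the variety generated by $\GV{n}$. It is finite, and hence a product of subalgebras of $\GV{n}$ \cite[Section 4.1]{CEGG}. Formulas that are equal in $\mathbf B$ are interderivable in $\Gle$, so the $L$-consequences of $\Gamma$ in these variables form a lattice filter $F$ of $\mathbf B$. By structurality, $\langle\mathbf B,F\rangle$ is a model of $L$, and $\Gamma/\varphi$ fails in it. Finally, $F$ is a product of order filters. Repeated factors, and factors in which every element is designated, can be removed by (F3).
\end{proof}

\section{Rules for the logics between $\Gle$ and CPL}\label{s-rules}

Take distinct variables $p^x_a$ for $x\in P_n$ and $a\in A_x$. Let $\Phi_x$ be the conjunction of the formulas $\ninv\Delta(p^x_a\leftrightarrow p^x_b)$ for $a\ne b$, and of the formulas
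\[
\Delta\big(\ast(p^x_{a_1},\dots,p^x_{a_s})\leftrightarrow p^x_{\ast(a_1,\dots,a_s)}\big)
\]
for all connectives $\ast$, including $\bot$, and all arguments in $A_x$. An evaluation $e$ in a component gives $\Phi_x$ the value $1$ if $a\mapsto e(p^x_a)$ is an embedding, and $0$ otherwise. Put
\[
\gamma_x=\Phi_x\land p^x_{\min F_x},\qquad
\beta_x=\ninv\Phi_x\lor p^x_{\max(A_x\setminus F_x)},\qquad
\gamma_Y=\bigvee_{x\in Y}\gamma_x,
\]
with $\gamma_\emptyset=\bot$.

\begin{definition}
For an upset $U$ and $y\in U$, let $\rl(U,y)$ be the rule $\gamma_U\,/\,\beta_y\lor\gamma_{U\setminus\{y\}}$, and let $M(U,y)=\Pi(\min U\cup\{y\})$.
\end{definition}

\begin{lemma}\label{l-rule}
Let $U$ be an upset, $y\in U$ and $\emptyset\ne Y\subseteq P_n$.
\begin{itemize}
\item[(i)] $\Sat(\gamma_U)=U$.
\item[(ii)] $\rl(U,y)$ fails in $\Pi Y$ iff $Y\subseteq U$ and $y\preceq z$ for some $z\in Y$.
\item[(iii)] $\Pi Y$ defines the same logic as the family $\{M(\up Y,z):z\in Y\}$.
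\end{itemize}
\end{lemma}

\begin{proof}
The formula $\gamma_x$ is satisfiable in a component $z$ iff $x\le z$, and a disjunction is designated in $z$ iff one of its disjuncts is. This gives (i).

An evaluation $e$ refuting $\rl(U,y)$ in $z$ designates $\gamma_y$ but not $\beta_y$. This says exactly that $a\mapsto e(p^y_a)$ witnesses $y\preceq z$. Conversely, such a witness extends to a refuting evaluation by sending all other variables to $0$. Now (ii) follows from (i) and (F3). Item (iii) follows from (F1) and (F3), since $\min\up Y=\min Y$.
\end{proof}

\begin{proposition}\label{p-ax}
Every intermediate logic $L$ is the extension of $\Gle$ by those rules $\rl(U,y)$ that are valid in $L$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l-rep}, it is enough to show that one of these rules fails in each $\Pi Y$ that is not a model of $L$. Let $\Gamma/\varphi$ be a rule of $L$ failing in $\Pi Y$, and put $U=\Sat(\Gamma)$. Then $Y\subseteq U$, and $\Gamma/\varphi$ fails in some $y\in Y$. By Lemma~\ref{l-rule}(ii), $\rl(U,y)$ fails in $\Pi Y$. Moreover, whenever $\rl(U,y)$ fails in a product $\Pi Y'$, so does $\Gamma/\varphi$, by Lemma~\ref{l-rule}(ii), (F2) and (F3). Thus $\rl(U,y)$ is valid in $L$, again by Lemma~\ref{l-rep}.
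\end{proof}

Let $u_n$ be the number of upsets of $P_n$, which is also its number of downsets. Let $w_n$ be the largest size of an antichain of $P_n$.

\begin{corollary}\label{c-upper}
Every intermediate logic is obtained by adding fewer than $u_n$ rules to $\Gle$. It is defined by fewer than $u_n$ matrices. It is also defined by a family of products with at most $w_n+1$ components each.
\end{corollary}

\begin{proof}
Rules $\rl(U,y)$ with the same $U$ have the same premise, so their conclusions can be conjoined. By Lemma~\ref{l-rule}(iii), the models $\Pi Y$ with a given $\up Y$ can be replaced by one product, taken over the union of these sets $Y$. The last claim also follows from Lemma~\ref{l-rule}(iii).
\end{proof}

\section{The ordered set of components}\label{s-poset}

\noindent{\bf Notation:} \emph{Let $h=\lfloor n/2\rfloor$, and let $\kappa=1$ for even $n$ and $\kappa=2$ for odd $n$. The objects $\lambda',\mu',j',\xi',\eta'$ below exist only for odd $n$. For even $n$, all terms and conditions involving them are to be omitted. Asymptotic statements refer to $n\to\infty$ with fixed parity.}

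\subsection{Coordinates for components and downsets}

Let a component have $k$ pairs $a<\ninv a$. Among them, let $c$ have their upper element designated, and let $g$ have their lower element designated. Put $f=0$ if $\ninv$ has no fixpoint, $f=1$ if it has an undesignated one, and $f=2$ if it has a designated one. The quadruple $(k,c,g,f)$ determines the component, and the possible quadruples form the sets
\begin{align*}
T_1&=\{(k,c,0,0):1\le c\le k\le h\},&T_2&=\{(k,k,g,0):1\le g<k\le h\},\\
T_3&=\{(k,c,0,1):1\le c\le k\le h\},&T_4&=\{(k,k,g,2):0\le g<k\le h\}.
\end{align*}
Here $T_3$ and $T_4$ occur only for odd $n$. In particular, $|P_n|\sim\kappa h^2$.

\begin{lemma}\label{l-order}
The order $\le$ is the coordinatewise order on quadruples. Moreover, $w_n=\frac34\kappa h+O(1)$.
\end{lemma}

\begin{proof}
Embeddings preserve upper elements, lower elements and fixpoints, so $x\le y$ implies the four inequalities. Conversely, assume these inequalities. If $g(x)=0$, send the pairs of $x$ to the outermost pairs of $y$. If $g(x)>0$, then all upper elements of $y$ are designated, and we send the pairs other than $\{0,1\}$ to the innermost pairs of $y$. Send the fixpoint, if any, to the fixpoint. In both cases we obtain a witness of $x\le y$.

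Suppose that an antichain has $t$ elements in $T_1$ and $s$ in $T_2$. They have distinct values of $k$, and those in $T_1$ have the larger values. Inside each $T_i$, the coordinate $c$ or $g$ strictly decreases as $k$ increases. Hence $2t\le h+1$ and $2s+t\le h+1$, which gives $s+t\le\frac34(h+1)$. The same argument applies to $T_3\cup T_4$.

For the opposite bound, let $q=\lfloor h/2\rfloor-1$. Take the elements with $k+c=h+1$ in $T_1$, with $k+g=q+1$ in $T_2$, with $k+c=h$ in $T_3$, and with $k+g=q$ in $T_4$. They form an antichain of size $\frac34\kappa h+O(1)$.
\end{proof}

Consider the triangle $\{(k,s):1\le s\le k\le t\}$, ordered coordinatewise. In a downset, the lengths of the nonempty rows $s=1,2,\dots$ strictly decrease. Recording these lengths identifies the downsets with the subsets $\lambda\subseteq[t]$. Write $\lambda_{\ge i}$ for the \emph{number} of elements of $\lambda$ that are at least $i$. The downset coded by $\lambda$ has $\sum_{i\in\lambda}i$ elements, and contains exactly the first $\lambda_{\ge i}$ elements of the diagonal $k-s=i-1$. Inclusion of downsets thus amounts to comparing the numbers $\lambda_{\ge i}$ for all $i$.

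The sets $T_1,T_2,T_3,T_4$ are such triangles, in the coordinates $(k,c)$, $(k-1,g)$, $(k,c)$ and $(k,g+1)$. For a downset $D$ of $P_n$, let $\lambda,\mu,\lambda',\mu'$ be the codes of its four parts, and put $j=|\lambda|$ and $j'=|\lambda'|$.

\begin{proposition}\label{p-code}
The downsets of $P_n$ correspond bijectively to the tuples $(\lambda,\mu,\lambda',\mu')$ such that
\begin{gather}
\lambda,\lambda'\subseteq[h],\qquad\mu\subseteq[j-1],\qquad\mu'\subseteq[j'],\label{C1}\\
\lambda_{\ge i}-\lambda'_{\ge i}\ge0\quad\text{and}\quad\mu_{\ge i}-\mu'_{\ge i}\ge-1\qquad\text{for all }i\ge1.\label{C2}
\end{gather}
\end{proposition}

\begin{proof}
By Lemma~\ref{l-order}, the order is generated by the orders of the triangles and four kinds of links. The links $(k,k,0,0)\le(k,k,g,0)$ and $(k,k,0,1)\le(k,k,g,2)$ give the conditions on $\mu$ and $\mu'$ in \eqref{C1}. The links $(k,c,0,0)\le(k,c,0,1)$ give the first half of \eqref{C2}. The links $(k,k,g,0)\le(k,k,g,2)$ with $g\ge1$ say that row $g+1$ of $D\cap T_4$ is no longer than row $g$ of $D\cap T_2$. This is the second half of \eqref{C2}.
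\end{proof}

\begin{example}
For $n=5$ we recover the ten components of \cite[Section 4.2]{CEGG}. The sets $\lambda=\emptyset,\{1\},\{2\},\{1,2\}$ admit $1,3,5,17$ completions respectively. So $u_5=26$, and $25$ rules suffice for any logic between $\mathrm G^\le_{5\sim}$ and CPL.
\end{example}

\subsection{Typical downsets}

A quantity is \emph{negligible} if it is $O(h^{-C})$ for every $C$. Fix a distribution on a finite alphabet. A word of length at most $h$ is \emph{balanced} if, in every interval of length $t$, the number of occurrences of each letter and of each two-letter block is within $\sqrt t\ln h$ of its expectation for independent letters. By the bounded differences inequality \cite{McD}, a word with independent letters violates any one of these conditions with probability at most $2e^{-(\ln h)^2/2}$. It is therefore unbalanced with negligible probability.

Let $\xi,\eta,\xi',\eta'$ be the characteristic functions of $\lambda,\mu,\lambda',\mu'$.

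\begin{definition}
A downset is \emph{typical} if $\xi,\eta,\xi',\eta'$, read as words of lengths $h,j-1,h,j'$, are balanced. Here the letter $1$ has probability $2/3$ for $\xi,\xi'$, and $1/2$ for $\eta,\eta'$. An upset is \emph{typical} if its complement is.
\end{definition}

We fix the following quantities:
\begin{gather*}
R=\lceil h^{0.6}\rceil,\qquad m=\lfloor2h/3\rfloor-2R,\qquad\sigma=\tfrac49\sqrt{\kappa h^3},\qquad W=\frac{u_n}{\sigma\sqrt{2\pi}},\\
\zeta_i=(\xi_i-\tfrac23)+(\xi'_i-\tfrac23),\qquad\theta_r=(\eta_r-\tfrac12)+(\eta'_r-\tfrac12),\\
X=\sum_{R<i\le h}(i+\tfrac h3)\zeta_i+\sum_{1\le r\le m}r\theta_r.
\end{gather*}
For large $n$, a typical downset has $m+R<j,j'\le m+3R$. Let $Z$ denote a standard normal variable.

\begin{proposition}\label{p-random}
We have $u_n=(3^{n/2}+1)/2$ for even $n$, and $u_n\sim3^n/(4\sqrt{\pi n})$ for odd $n$. Moreover, a uniformly random downset $D$ has the following properties.
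\begin{itemize}
\item[(i)] $D$ is typical except with negligible probability.
\item[(ii)] For odd $n$, the probability that $j-j'\le h^{0.32}$ is $o(h^{-1/2})$.
\item[(iii)] $\mathbb E\max(X,0)\sim\sigma/\sqrt{2\pi}$.
\item[(iv)] $(|D|-\frac49\kappa h^2)/\sigma$ converges in distribution to $Z$.
\end{itemize}
\end{proposition}

\begin{proof}
We proceed in three steps.

\emph{Step 1: independent letters.} Choose words $\xi,\eta,\xi',\eta'$ of length $h$ with independent letters, distributed as above. Let $\xi,\xi'$ define $\lambda,\lambda'$, and let the restrictions of $\eta$ to $[j-1]$ and of $\eta'$ to $[j']$ define $\mu,\mu'$. Let $E$ be the event \eqref{C2}, which is the sure event for even $n$. Every nonempty downset is obtained with probability $2\cdot3^{-\kappa h}$, and the empty one with probability $3^{-\kappa h}$. Hence
\begin{equation}\label{e-u}
u_n=\tfrac12\big(3^{\kappa h}\Pr(E)+1\big),
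\end{equation}
which gives the formula for even $n$. Also, conditioning on $E$ yields the uniform distribution, up to a negligible error.

\emph{Step 2: the event $E$ for odd $n$.} Let $\Sigma$ be the pair of words $(\xi_i+\xi'_i)_i$ and $(\eta_r+\eta'_r)_r$. In this step we condition on a value of $\Sigma$ in which both words are balanced. All estimates are uniform in that value. At the positions where $\Sigma$ has the letter $1$, the differences $\xi_i-\xi'_i$ and $\eta_r-\eta'_r$ are independent fair signs. Elsewhere they vanish. Let $S_t$ denote a simple random walk after $t$ steps.

As $i$ decreases, $\lambda_{\ge i}-\lambda'_{\ge i}$ performs such a walk with $t_1\sim4h/9$ steps, ending at $d=j-j'$. Let $E_1$ be the event that it stays nonnegative. For $s\ge0$, the reflection principle \cite[Chapter III]{Feller} gives
\begin{equation}\label{e-ballot}
\Pr(E_1,\,d=s)=\Pr(S_{t_1}=s)-\Pr(S_{t_1}=s+2)=O\big((s+1)h^{-3/2}\big).
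\end{equation}
Summing, $\Pr(E_1,\,d\ge s)=\Pr(S_{t_1}\in\{s,s+1\})$. By the de Moivre--Laplace theorem, $\Pr(E_1)\sim3/\sqrt{2\pi h}$. Moreover, given $E_1$, the variable $d/\sqrt{t_1}$ converges in distribution to a variable $\rho\ge0$ with $\Pr(\rho\ge a)=e^{-a^2/2}$.

Now fix $\xi,\xi'$ satisfying $E_1$ and $d\le h^{0.6}$, so that $j'\sim2h/3$. The second half of \eqref{C2} is automatic at positions above $j'$. If $d\ge1$, then from $r=j'+1$ downwards $\mu_{\ge r}-\mu'_{\ge r}$ starts at $H=\mu_{\ge j'+1}\le d$ and makes $t_2\sim h/3$ fair steps, independent of $H$. By reflection, given $H$, it stays at least $-1$ with probability
\begin{equation}\label{e-survive}
\Pr(-H-1\le S_{t_2}\le H+2)=O\big((d+1)h^{-1/2}\big).
\end{equation}
For $d=0$ the upper bound still holds, since removing position $j$ from $\mu$ can only lower the walk. The variable $H$ has mean $d/2+O(1+\sqrt d\ln h)$ and variance at most $d$. So, given $E_1$, the ratio $H/\sqrt{t_2}$ converges in distribution to $\rho/\sqrt3$. Taking $Z$ independent of $\rho$, we get
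\[
\Pr(E\mid E_1)\longrightarrow\Pr(\rho\ge\sqrt3\,|Z|)=\mathbb E\,e^{-3Z^2/2}=\tfrac12.
\]
We have shown that, uniformly for balanced $\Sigma$,
\begin{equation}\label{e-E}
\Pr(E\mid\Sigma)\sim\frac{3}{2\sqrt{2\pi h}}.
\end{equation}

\emph{Step 3: conclusions.} Unbalanced values of $\Sigma$ have negligible probability, so \eqref{e-u} and \eqref{e-E} give $u_n$ for odd $n$. Since $1/\Pr(E)=O(\sqrt h)$, negligible events remain negligible given $E$. This proves (i). By \eqref{e-ballot} and \eqref{e-survive}, $\Pr(E,\,d\le h^{0.32})=O(h^{0.96-2})$. Dividing by $\Pr(E)$ proves (ii).

Before conditioning, $X$ is a sum of independent centred terms of size $O(h)$. Its variance is asymptotic to
\[
\kappa h^3\big(\tfrac29\cdot\tfrac79+\tfrac14\cdot\tfrac8{81}\big)=\sigma^2.
\]
So $X/\sigma$ converges in distribution to $Z$, and the bound on second moments gives $\mathbb E\max(X,0)\sim\sigma/\sqrt{2\pi}$. Both facts survive conditioning on $E$. Indeed, $X=O(h^2)$ is a function of $\Sigma$, and by \eqref{e-E} conditioning multiplies the probability of each balanced value of $\Sigma$ by $1+o(1)$. This proves (iii).

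Finally, a typical $D$ satisfies
\begin{align*}
\sum_{i\in\lambda}i&=\tfrac13h^2+\sum_{i\le h}i(\xi_i-\tfrac23)+O(h),\\
\sum_{r\in\mu}r&=\tfrac14j(j-1)+\sum_{r<j}r(\eta_r-\tfrac12),\\
\tfrac14j(j-1)&=\tfrac19h^2+\tfrac h3\sum_{i\le h}(\xi_i-\tfrac23)+O(h\ln^2h).
\end{align*}
The same holds for $\lambda',\mu'$ up to $O(h)$. By summation by parts, the terms with $i\le R$ or $r>m$ contribute $O(h\sqrt R\ln h)$. Thus $|D|=\frac49\kappa h^2+X+o(\sigma)$, which proves (iv).
\end{proof}

Let $V^-$ be the intersection and $V^+$ the union of all typical upsets. Let $I$ be the set of those $y\in V^-\setminus\min V^-$ with $F_y\ne\{1\}$ and $\|y\|>4$.

\begin{lemma}\label{l-shape}
$|V^+\setminus V^-|=O(h^{3/2}\ln h)$, and $|I|\sim|V^+|\sim\frac59\kappa h^2$.
\end{lemma}

\begin{proof}
In a typical downset, up to an error $O(\sqrt h\ln h)$, the numbers $\lambda_{\ge i},\lambda'_{\ge i}$ equal $\frac23(h-i)$, and $\mu_{\ge i},\mu'_{\ge i}$ equal $\frac12\max(0,\frac23h-i)$. These are the lengths of its initial segments on the $O(h)$ diagonals, so the first claim follows. Summing them gives $|D|\sim\frac49\kappa h^2$, while $|P_n|\sim\kappa h^2$. Finally, $|V^-\setminus I|\le w_n+O(n)$.
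\end{proof}

\section{Logics with no short presentation}\label{s-lower}

From now on $n$ is large. Our lower bounds for rules, matrices and logics come from the following observation.

\begin{lemma}\label{l-ind}
Let $U,U'$ be upsets containing $V^-$, and let $y,y'\in I$. The rule $\rl(U',y')$ fails in $M(U,y)$ iff $U\subseteq U'$ and $y'\preceq y$. It holds in $\Pi\min U$, in $\mathsf J_4$ and in $\Gn$.
\end{lemma}

\begin{proof}
If $y'\preceq z$, then $z$ lies strictly above an element of $V^-$, so $z\notin\min U$. Moreover, $\|z\|>4$ and $F_z\ne\{1\}$. Now apply Lemma~\ref{l-rule}(ii).
\end{proof}

\begin{theorem}\label{th-size}
The bounds of Corollary~\ref{c-upper} are asymptotically optimal:
\begin{enumerate}
\item There is a paraconsistent logic between $\Gle$ and $\Gn$ such that every axiomatization of it over $\Gle$ has at least $(1-o(1))u_n$ rules.
\item There is an intermediate logic such that every family of matrices defining it, finite matrices or not, has at least $(1-o(1))u_n$ members.
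\item There is an intermediate logic such that every family of products of components defining it has a member with at least $w_n$ factors.
\end{enumerate}
For even $n$, $u_n\sim3^{n/2}/2$ and $w_n=3n/8+O(1)$. For odd $n$, $u_n\sim3^n/(4\sqrt{\pi n})$ and $w_n=3n/4+O(1)$.
\end{theorem}

\begin{proof}
The estimates of $u_n$ and $w_n$ were proved above, and there are $(1-o(1))u_n$ typical upsets. By Lemma~\ref{l-shape}, they have fewer than $|I|$ different sizes. Assign to these sizes $s$ distinct elements $y_s\in I$, with $\|y_s\|$ nondecreasing in $s$. For typical $U$, put $y_U=y_{|U|}$, $\rl_U=\rl(U,y_U)$ and $M_U=M(U,y_U)$. Then, for typical $U$ and $U'$,
\begin{equation}\label{e-ind}
U\subseteq U'\text{ and }y_{U'}\preceq y_U\quad\text{imply}\quad U=U'.
\end{equation}
Indeed, $\|y_U\|\le\|y_{U'}\|$ forces $y_{U'}=y_U$, whence $|U|=|U'|$. By Lemma~\ref{l-ind}, $\rl_{U'}$ fails in $M_U$ iff $U=U'$.

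1. Let $L$ extend $\Gle$ by all the rules $\rl_U$. By Lemma~\ref{l-ind}, it is paraconsistent and contained in $\Gn$. Fix an axiomatization of $L$ over $\Gle$ and a typical $U$. Some rule $\Gamma/\varphi$ of the axiomatization fails in $M_U$, and then $V=\Sat(\Gamma)$ contains $U$. Since $\Pi\min U$ is a model of $L$, this rule must fail in the factor $y_U$. Hence it fails in $M(V,y_U)$, which is therefore not a model of $L$. So some $\rl_{U'}$ fails in $M(V,y_U)$, that is, $V\subseteq U'$ and $y_{U'}\preceq y_U$. By \eqref{e-ind}, $U=V=U'$. Thus $\Sat(\Gamma)=U$, and different typical upsets require different rules.

2. Let $L$ be the logic of all the matrices $M_U$. In any family defining $L$, each $\rl_U$ fails in some member. Suppose that $\rl_U$ and $\rl_{U'}$ fail in the same member. Add to the premises of $\rl_U$ a copy of $\gamma_{U'}$ in fresh variables. The new rule also fails in that member, so it fails in some $M_{U''}$. Then $\rl_U$ fails in $M_{U''}$, which gives $U''=U$. Also, $\gamma_{U'}$ is satisfiable in $M_U$, which gives $U\subseteq U'$. By symmetry, $U=U'$.

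3. Take the logic of $\Pi Y$, where $Y$ is an antichain of size $w_n$. The rule $\gamma_{\up Y}/\bot$ fails in some member $\Pi Y'$ of any defining family of products, so $Y'\subseteq\up Y$. The rule $\gamma_{\up Y'}/\bot$ fails in $\Pi Y'$, and hence in $\Pi Y$, so $Y\subseteq\up Y'$. Therefore $Y=\min Y'$.
\end{proof}

\begin{proposition}\label{p-lower}
Let $N_0(n)$ be the number of paraconsistent logics between $\Gle$ and $\Gn$. Then $\log_2N_0(n)\ge(1-o(1))\,|I|\,W$.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. Consider the pairs $(U,y)$ such that $y\in I$, $U$ is typical, and $|P_n\setminus U|$ is within $\varepsilon\sigma$ of $\frac49\kappa h^2$. On these pairs, $|U|-\|y\|$ takes at most $2\varepsilon\sigma+n+1\sim2\varepsilon\sigma$ values. By Proposition~\ref{p-random}, it is constant on a set $\mathcal A$ of pairs with
\[
|\mathcal A|\ge(1-o(1))\,|I|\,u_n\,\frac{\Pr(|Z|\le\varepsilon)}{2\varepsilon\sigma}.
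\]
If $U\subseteq U'$ and $y'\preceq y$, then $|U|-\|y\|\le|U'|-\|y'\|$, with equality only for equal pairs. So, for $a,b\in\mathcal A$, Lemma~\ref{l-ind} shows that $\rl(b)$ fails in $M(a)$ iff $a=b$.

For $\mathcal B\subseteq\mathcal A$, take the logic defined by $\mathsf J_4$, $\langle\GV{n},\{1\}\rangle$ and the matrices $M(a)$ with $a\in\mathcal B$. It is paraconsistent and lies between $\Gle$ and $\Gn$. For $b\in\mathcal A$, it validates $\rl(b)$ iff $b\notin\mathcal B$. Hence $N_0(n)\ge2^{|\mathcal A|}$. To finish, note that $\Pr(|Z|\le\varepsilon)/(2\varepsilon)\to1/\sqrt{2\pi}$ as $\varepsilon\to0$.
\end{proof}

\section{The number of logics between $\Gle$ and CPL}\label{s-upper}

To match Proposition~\ref{p-lower}, we must count the antichains in the lattice of downsets of $P_n$. Let $Q$ be the set of downsets with $j,j'>m+R$. It contains all typical downsets.

\begin{lemma}\label{l-weights}
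There are weights $0\le\omega(D,D')=O(1/h)$, on the pairs $D\subset D'$ in $Q$ with $|D'|=|D|+1$, such that the following hold uniformly.
\begin{itemize}
\item[(i)] At each typical downset, the total outgoing weight and the total incoming weight are both at least $1-o(1)$.
\item[(ii)] Every order-preserving $v:Q\to[0,1]$ satisfies
\[
\sum_{D,D'}\omega(D,D')\big(v(D')-v(D)\big)\le(1+o(1))W.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the weights.} A \emph{$\lambda$-move at $l$}, for $1\le l<h$, passes from one member of $Q$ to another by changing a block $10$ at positions $l,l+1$ of $\xi$ or of $\xi'$ into $01$. A \emph{$\mu$-move at $r$}, for $1\le r<m+R$, does the same in $\eta$ or $\eta'$. Each move adds one element to the downset.

Fix $l$. Group the members of $Q$ that differ only in the order of the letters at $l,l+1$ in $\xi$ and in $\xi'$. Such reorderings preserve \eqref{C1}, and among the gaps $G_i=\lambda_{\ge i}-\lambda'_{\ge i}$ they can change only $G_{l+1}$. Apart from singletons, the groups are as follows.
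\begin{itemize}
\item If exactly one word has different letters at $l,l+1$, then $G_{l+1}$ lies between $G_l$ and $G_{l+2}$ in either order. Both orders are allowed, and the group has one move.
\item If both words do, then $G_l=G_{l+2}$. The arrangements $(10,10)$, $(01,10)$ and $(01,01)$ of $(\xi,\xi')$ have $G_{l+1}\ge G_l$, so they are allowed. The group is a square with four moves if $(10,01)$ is allowed too, and a chain with two moves otherwise.
\end{itemize}
Give multiplicity $\nu=2$ to the moves of such a chain, and $\nu=1$ to all other moves. The $\mu$-moves are treated in the same way. Define
\[
a_l=\sum_{l<i\le h}(i+\tfrac h3)\quad(R\le l<h),\qquad
b_r=\tfrac49a_R+\sum_{r<t\le m}t\quad(1\le r<m).
\]
In these ranges, give weight $\nu a_l/\sigma^2$ to a $\lambda$-move at $l$, and $\nu b_r/\sigma^2$ to a $\mu$-move at $r$. All other pairs get weight $0$. The weights are $O(1/h)$.

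\emph{Step 2: proof of (i).} At each position, the total multiplicity of the moves leaving $D$ is at least the number of blocks $10$ there. The total multiplicity of those entering $D$ is at least the number of blocks $01$. The sequences $a_l,b_r$ are monotone and $O(h^2)$, and
\[
a_R\sim\tfrac56h^2,\qquad\sum_la_l\sim\tfrac12h^3,\qquad\sum_rb_r\sim\tfrac{28}{81}h^3.
\]
For typical $D$, summation by parts shows that both total weights are at least
\[
\sigma^{-2}\Big(\tfrac29\kappa\sum_la_l+\tfrac14\kappa\sum_rb_r-O(h^{5/2}\ln h)\Big)=1-o(1).
\]

\emph{Step 3: identities along the words.} Fix $v$. For a function $K$ on $Q$, write $\langle K\rangle=u_n^{-1}\sum_{D\in Q}v(D)K(D)$. Let
\[
\partial_l=u_n^{-1}\sum\nu\,\big(v(D')-v(D)\big)\ge0,
\]
summed over the $\lambda$-moves at $l$. Define $\partial^*_r$ likewise for the $\mu$-moves at $r$. On a group with one move, $\zeta_{l+1}-\zeta_l$ is $-1$ at the bottom and $1$ at the top. On a square or a chain, it is $-2$ at the bottom, $2$ at the top and $0$ elsewhere. It vanishes on singletons. The same holds for $\theta$. Summing over the groups gives
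\begin{equation}\label{e-swap}
\langle\zeta_{l+1}\rangle-\langle\zeta_l\rangle=\partial_l,\qquad
\langle\theta_{r+1}\rangle-\langle\theta_r\rangle=\partial^*_r.
\end{equation}
Also, $\langle\theta_1\rangle\ge0$. Indeed, adding $1$ to both $\mu$ and $\mu'$ enlarges the downset, and maps the members of $Q$ with $\theta_1=-\kappa/2$ bijectively onto those with $\theta_1=\kappa/2$. All other members have $\theta_1=0$.

\emph{Step 4: linking $\lambda$ to $\mu$.} Fix $i\le R$ and $m<t\le m+R$. If $D\in Q$ has $i\notin\lambda$, add $i$ to $\lambda$ and increase by one each element of $\mu$ that is at least $t$. This operation is injective and preserves \eqref{C1} and \eqref{C2}. It yields a larger member of $Q$ with $\xi_i=1$ and $\eta_t=0$. Therefore
\begin{equation}\label{e-link}
\langle\xi_i(1-\eta_t)-(1-\xi_i)\rangle\ge0.
\end{equation}

For odd $n$, apply the same operation to $\lambda',\mu'$. It raises $\lambda'_{\ge l}$ only for $l\le R$, and $\mu'_{\ge r}$ only for $m<r\le j'+1$, in each case by at most one. For typical $D$, the gaps at these positions are
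\[
\lambda_{\ge l}-\lambda'_{\ge l}=d+O(\sqrt R\ln h),\qquad
\mu_{\ge r}-\mu'_{\ge r}=d/2+O(\sqrt R\ln h),
\]
where $d=j-j'$. They are positive if $d>h^{0.32}$, and then \eqref{C2} is preserved. By Proposition~\ref{p-random}(i) and (ii), the inequality \eqref{e-link} thus holds for $\xi',\eta'$ with $-o(h^{-1/2})$ in place of $0$.

Let bars denote averages over $i\le R$ and over $m<t\le m+R$. Then
\[
\bar\xi(1-\bar\eta)-(1-\bar\xi)=\tfrac32(\bar\xi-\tfrac23)-\tfrac23(\bar\eta-\tfrac12)-(\bar\xi-\tfrac23)(\bar\eta-\tfrac12).
\]
For typical $D$, the last product has absolute value at most $(\ln h)^2/R=o(h^{-1/2})$. Averaging \eqref{e-link} and adding its primed version gives $\langle\bar\zeta\rangle\ge\frac49\langle\bar\theta\rangle-o(h^{-1/2})$. Together with Step 3, this yields
\begin{equation}\label{e-junction}
\langle\zeta_R\rangle\ge\langle\bar\zeta\rangle\ge\tfrac49\sum_{r<m}\partial^*_r-o(h^{-1/2}).
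\end{equation}

\emph{Step 5: proof of (ii).} By \eqref{e-swap} and then \eqref{e-junction},
\begin{align*}
\langle X\rangle&=a_R\langle\zeta_R\rangle+\sum_{R\le l<h}a_l\partial_l+\tbinom{m+1}2\langle\theta_1\rangle+\sum_{r<m}(b_r-\tfrac49a_R)\partial^*_r\\
&\ge\sum_{R\le l<h}a_l\partial_l+\sum_{r<m}b_r\partial^*_r-o(\sigma).
\end{align*}
Since $0\le v\le1$, Proposition~\ref{p-random}(iii) gives $\langle X\rangle\le(1+o(1))\sigma/\sqrt{2\pi}$. Multiplying by $u_n/\sigma^2$ proves (ii).
\end{proof}

\begin{lemma}\label{l-sparse}
Let $\mathcal C$ be a family of downsets, each comparable under inclusion with at most $\sqrt h$ other members. Then $|\mathcal C|\le(1+o(1))W$, uniformly in $\mathcal C$.
\end{lemma}

\begin{proof}
Let $\delta=O(1/h)$ be the largest weight. Let $t(D)$ be the number of members of $\mathcal C$ properly containing $D$. Then $v(D)=\max(0,1-\delta t(D))$ is order-preserving. Let $\omega(D,\mathcal C)$ be the total weight from $D$ to members of $\mathcal C$. We claim that every typical $D$ satisfies
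\[
\sum_{D'}\omega(D,D')\big(v(D')-v(D)\big)\ge(1-o(1))\,\omega(D,\mathcal C).
\]
If $v(D)=0$, this holds because $v\ge1-\delta\sqrt h$ on $\mathcal C$. Otherwise, suppose that $D$ has $k$ upper covers in $\mathcal C$. None of them properly contains an upper cover $D'$ of $D$, so $t(D')\le t(D)-k$. Thus $v(D')-v(D)\ge\delta k\ge\omega(D,\mathcal C)$ for every such $D'$, and the claim follows from Lemma~\ref{l-weights}(i).

Sum the claim over typical $D$ and apply Lemma~\ref{l-weights}(ii). There are $o(W)$ atypical downsets, each with outgoing weight $O(1)$. So the total weight entering $\mathcal C$ is at most $(1+o(1))W$. Each typical member of $\mathcal C$ receives weight at least $1-o(1)$, and the lemma follows.
\end{proof}

\begin{proposition}\label{p-anti}
The lattice of downsets of $P_n$ has at most $2^{(1+o(1))W}$ antichains.
\end{proposition}

\begin{proof}
Let $W'\sim W$ be the bound of Lemma~\ref{l-sparse}. Suppose that $|\mathcal C|>W'$, and let $\Lambda>\sqrt h$ be the maximum degree of the comparability graph on $\mathcal C$. Following Lov\'asz \cite{Lovasz}, split $\mathcal C$ into $q=\lceil\Lambda/\sqrt h\rceil$ parts, with as few edges inside the parts as possible. Each vertex has at most $\Lambda/q\le\sqrt h$ neighbours in its own part, since otherwise moving it would improve the partition. Hence $|\mathcal C|\le qW'$, and so $\Lambda\ge\sqrt h\,|\mathcal C|/(2W')$.

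We now run the algorithm of \cite{KW} on an antichain $\mathcal X$. Fix an enumeration of the downsets, and let $\mathcal C$ initially contain them all. While $|\mathcal C|>W'$, delete the first vertex of maximum degree in $\mathcal C$. If that vertex belongs to $\mathcal X$, record it and delete its neighbours too.

Each recording multiplies $|\mathcal C|$ by at most $1-\sqrt h/(2W')$. So at most $s=\lceil2W'h^{-1/2}\ln(u_n/W')\rceil$ vertices are recorded. The recorded set determines the run, and $\mathcal X$ is the union of this set and a subset of the final $\mathcal C$. Since $u_n/W'=\Theta(h^{3/2})$, the binary logarithm of the number of antichains is at most
\[
W'+s\log_2(eu_n/s)=W'+O(Wh^{-1/2}\ln^2h).\qedhere
\]
\end{proof}

\begin{theorem}\label{th-count}
The number $N(n)$ of finitary logics between $\Gle$ and CPL satisfies
\[
\log_2N(n)\sim\begin{cases}\dfrac5{16}\sqrt{\dfrac n\pi}\;3^{n/2}&\text{for even }n,\\[3mm]
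\dfrac5{16\pi\sqrt2}\;3^n&\text{for odd }n.\end{cases}
\]
The same holds for the number $N_0(n)$ of paraconsistent finitary logics between $\Gle$ and $\Gn$.
\end{theorem}

\begin{proof}
For an intermediate logic $L$ and $y\in P_n$, let $\mathcal F_y$ be the family of upsets $U\ni y$ such that $\rl(U,y)$ is not valid in $L$. By Proposition~\ref{p-ax}, these families determine $L$. By Lemmas~\ref{l-rep} and~\ref{l-rule}(ii), each $\mathcal F_y$ is closed under passing to larger upsets. It is thus determined by the antichain of its minimal members.

Taking complements, Proposition~\ref{p-anti} leaves at most $2^{(1+o(1))W}$ choices for $\mathcal F_y$. If $y\notin V^+$, then $\mathcal F_y$ contains only atypical upsets, so there are just $2^{o(W)}$ choices. Hence $\log_2N(n)\le(1+o(1))|V^+|W$. Together with Proposition~\ref{p-lower} and Lemma~\ref{l-shape}, this gives
\[
\log_2N_0(n)\sim\log_2N(n)\sim\tfrac59\kappa h^2W=\tfrac54\sqrt{\frac{\kappa h}{2\pi}}\;u_n.
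\]
It remains to insert the estimates of $u_n$ from Proposition~\ref{p-random}.
\end{proof}

\section{Comparison with finite-valued {\L}ukasiewicz logics}\label{s-luk}

Let $\Luk^\le_{n+1}$ be the degree-preserving logic of the MV-chain with $n+1$ elements. The subalgebras of this chain have $d+1$ elements, with $d\mid n$. The finite algebras of its variety are products of these subalgebras, and $\Delta$ is definable (see \cite{CEG,CEGG19}). So Lemmas~\ref{l-rep} and~\ref{l-rule} and Proposition~\ref{p-ax} hold with the same proofs, reading $\ninv$ as {\L}ukasiewicz negation. For prime $n$, the logics below the truth-preserving one were studied in detail in \cite{CEG}. Here we count the whole interval up to CPL. Let $B_t$ be the number of partitions of a $t$-element set.

\begin{proposition}
There are at most $2^{2^{n^{o(1)}}}$ finitary logics between $\Luk^\le_{n+1}$ and CPL. If $n=p$ is prime, there are exactly $B_{p+2}-B_{p+1}$.
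\end{proposition}

\begin{proof}
Let $\tau(n)=n^{o(1)}$ be the number of divisors of $n$. Each divisor $d$ contributes a chain of $d$ components. So there are at most $n^2(n+1)^{\tau(n)}$ rules $\rl(U,y)$, which proves the first claim.

For $n=p$, the components form a chain $x_1>\dots>x_{p+1}$. For $i\le p$ the least designated value of $x_i$ is $i/p$, and $x_{p+1}$ is the classical matrix. We have $x_k\preceq x_l$ iff $k=l$ or $k=p+1$. For $k\le i\le p+1$, put $M_{ik}=\Pi\{x_i,x_k\}$. By Lemma~\ref{l-rule}(iii), an intermediate logic $L$ is determined by which of the $M_{ik}$ are its models.

Let $\chi(k)$ be the least $i\ge k$ such that $M_{ik}$ is a model, or $p+2$ if there is none. Put $\chi(p+2)=p+2$. If $M_{ik}$ is a model, so is $M_{ii}$, by Lemma~\ref{l-rule}(iii). If $M_{ii}$ is a model and $i\ge\chi(k)$, then $\Pi\{x_i,x_{\chi(k)},x_k\}$ is a model by (F3), and so is $M_{ik}$ by Lemma~\ref{l-rule}(iii). Thus $M_{ik}$ is a model iff $\chi(i)=i\ge\chi(k)$. It follows that $\chi$ determines $L$, and that
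\[
k\le\chi(k)=\chi(\chi(k))\text{ for all }k,\qquad\chi(p+1)=p+1.
\]

Conversely, given such a map on $[p+2]$, let $L$ be the logic of the matrices $M_{\chi(l)\,l}$ with $\chi(l)\le p+1$. Let $k\le i<\chi(k)$, so that $k\le p$. The rule $\rl(\up\{x_i\},x_k)$ fails in $M_{ik}$. If it failed in some $M_{\chi(l)\,l}$, we would have $k\in\{l,\chi(l)\}$ and $\chi(k)=\chi(l)\le i$, a contradiction. So $M_{ik}$ is not a model of $L$, and $\chi$ is the map associated with $L$.

Taking fibres identifies these maps with the partitions of $[p+2]$ that separate $p+1$ from $p+2$. There are $B_{p+2}-B_{p+1}$ of them.
\end{proof}

The chains $\GV{3}$ and $\GV{4}$ are termwise equivalent to the MV-chains of the same size \cite[Proposition 2]{CEGG}. Hence $N(3)=10$ and $N(4)=37$.

\section{Conclusions}

The representation in \cite{CEGG} draws on quadratically many components. Linearly many of them per product are enough, but an intermediate logic may need exponentially many matrices or rules. The number of intermediate logics is doubly exponential, and its logarithm is already attained asymptotically by paraconsistent logics below $\Gn$. For each of these measures we have found the leading constant. The dependence on parity comes from the fixpoint of the involution, which adds the two triangles $T_3$ and $T_4$ to the ordered set of components.

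Our estimates concern $\log_2N(n)$. They give neither the asymptotics of $N(n)$ itself nor its exact value for any $n\ge5$, although Propositions~\ref{p-ax} and~\ref{p-code} reduce each such value to a finite computation.

\end{document}
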